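\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\def\QED{~\rule[-0.5pt]{5pt}{5pt}\par\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{statement}{\bf Statement}
\newtheorem{corollary}{\bf Corollary}

\title{On the set-point margin of the three-state Moore--Greitzer compressor model under nonlinear proportional--integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the set point of a nonlinear PI controller for the three-state Moore--Greitzer model can be moved past the peak of the compressor characteristic before global stability is lost. The controller is assumed to stabilize the surge subsystem at the peak, both globally and in the linear approximation, and to meet two sign conditions. All circle-criterion designs of Shiriaev et al.\ qualify. We prove that only two things can happen: the margin has a positive lower bound independent of the stall rate $\si$, or it has the exact order $1/(1+\si)$. A Routh--Hurwitz condition for one cubic polynomial decides between them. If the gain of the cubic term of the controller lies in an explicit interval, which covers the linear PI case, the same condition is necessary and sufficient for global stability of every stalled equilibrium at every stall rate. Here ``global'' refers to all initial states with nonzero stall. The proofs use a sharp dissipation identity for the stall dynamics, which also yields an explicit Lyapunov function.
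\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Moore--Greitzer compressor model; Integral action; Set-point regulation; Integral quadratic constraints; Lyapunov functions.
\end{flushleft}

\section{Introduction}
The three-state Moore--Greitzer model \cite{MG86} couples the mean flow $\phi$ and the pressure rise $\psi$ of an axial compressor to the squared amplitude $R\ge0$ of rotating stall:
\begin{align}
\dot\phi&=\tfrac32\phi-\psi+\tfrac12\left[1-(1+\phi)^3\right]-3R(1+\phi),\label{m1}\\
\dot\psi&=\beta^{-2}(\phi-u),\label{m2}\\
\dot R&=-\si R^2-\si R(2\phi+\phi^2).\label{m3}
\end{align}
The throttle input is $u$, the constants $\beta$ and $\si$ are positive, and the peak of the compressor characteristic is at $\phi=0$. We call $\si$ the \emph{stall rate} and close the loop with
\begin{equation}\label{ctrl}
u=\phi-\beta^2\left\{\la_\phi\phi+\la_\psi\psi+\la_z z+\al\left[1-(1+\phi)^3\right]\right\},\qquad \dot z=\phi_*-\phi .
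\end{equation}
Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson \cite{S26} studied this controller with the set point $\phi_*=0$. They chose the gains by applying the circle criterion to the \emph{surge subsystem} $R\equiv0$, and proved that all solutions of the full system are then bounded, for every $\si$.

An integrator enforces its set point exactly, whereas the position of the peak is known only approximately. \emph{How far past the peak may the set point lie?} For $\la_z\ne0$ and $-2<\phi_*<0$, the system (\ref{m1})--(\ref{ctrl}) has exactly one equilibrium $(\phi_*,\psi_*,z_*,R_*)$ in the invariant half-space $\{R>0\}$. With $r=1+\phi_*$, it lies on the stalled characteristic
\begin{equation}\label{branch}
R_*=1-r^2,\qquad \psi_*=\tfrac52r^3-\tfrac32r-1 .
\end{equation}
We call $\phi_*$ \emph{regulated} if this equilibrium is Lyapunov stable and attracts every solution with $R(0)>0$. The \emph{set-point margin} of the controller is
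\[
\de(\si)\triangleq\sup\left\{\de\in[0,2]:\ \text{every }\phi_*\in(-\de,0)\text{ is regulated}\right\}.
\]
Throughout the paper,
\[
d=-\la_\psi,\qquad c=-\la_z,\qquad L=\la_\phi-3\al,\qquad a=d-2\al .
\]
We show that the margin is governed by the condition
\begin{equation}\label{RH}
d>6,\qquad (d-6)(L-6d)\ge c>0 .
\end{equation}
The number $6$ is the slope of (\ref{branch}) at the peak. For the admissible controllers defined below, which include all those of \cite{S26}, we have $\inf_\si\de(\si)>0$ if (\ref{RH}) holds, while $\de(\si)$ has the exact order $1/(1+\si)$ if it fails. For $c>0$ and $0\le\al\le\min\{3,100c\}$, condition (\ref{RH}) is equivalent to $\de(\si)\equiv2$.

Stabilization of stalled equilibria has a long history. Liaw and Abed \cite{LA96} treated it locally by bifurcation methods. Krsti\'c, Fontaine, Kokotovi\'c and Paduano \cite{KFKP98} obtained global stabilization by backstepping, under sufficient conditions on the gains. Banaszuk, Hauksson and Mezi\'c \cite{BHM99} developed a backstepping design for the partial differential equation model. Our aim is instead an exact test for a controller that is already given. The closest result of that type known to us is due to Zhao, Zhu and Guo \cite{ZZG26}: PID gains regulate a whole class of second-order plants if and only if they regulate one extremal linear plant. Their plants have no internal dynamics. Here the plant has the unmeasured state $R$, whose time scale is arbitrary and which can stay near zero for a long time before it grows.

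The remainder of this section prepares four auxiliary statements. Section~\ref{main} contains the theorems and their proofs, and Section~\ref{concl} gives examples and remarks. Three elementary inequalities are verified in the Appendix.

\subsection{Preliminaries: on admissible controllers and the error dynamics}
Linearize the controller at the peak and replace (\ref{m1}) by $\dot\phi=\mu\phi-\psi$. The resulting loop has the characteristic polynomial
\[
\chi_\mu(s)=s^3+(d-\mu)s^2+(L-\mu d)s+c .
\]
For $c>0$, condition (\ref{RH}) says exactly that $\chi_6$ has no root with positive real part. Indeed, such a cubic is either Hurwitz or has one negative and two purely imaginary roots. These cases correspond to $(d-6)(L-6d)>c$ and $(d-6)(L-6d)=c$, with $d>6$.

The controller is called \emph{admissible} if $\al\ge0$, $a>0$, the polynomial $\chi_0$ is Hurwitz, and the origin of the closed-loop surge subsystem with $\phi_*=0$ is globally asymptotically stable. Note that $\chi_0$ is the characteristic polynomial of that subsystem at the origin.

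The last requirement is the conclusion of \cite[Statement~1]{S26}. Put $a_2=d-\frac98$ and $a_1=L-\frac98a$. The hypotheses of that statement are that the linear part is controllable and observable and that
\begin{equation}\label{circle}
s^3+a_2s^2+a_1s+c\ \text{ is Hurwitz},\qquad (a_2-a)\omega^2+aa_1-c\ge0\quad\forall\,\omega\in\mathbb R .
\end{equation}
The second condition is the frequency inequality of \cite{S26} with denominators cleared. Conditions (\ref{circle}) imply $\al\ge\frac9{16}$ and $a>0$. Hence $d>a_2$ and $L>a_1$, so $\chi_0$ is Hurwitz. Thus \emph{every controller of \cite{S26} is admissible}. Under (\ref{circle}), controllability and observability mean that $-a$ is not a root of the cubic in (\ref{circle}).

From now on $|r|<1$ and $R(0)>0$. Introduce
\begin{gather*}
x=1+\phi,\qquad v=x-r,\qquad y=\psi-\psi_*,\qquad \xi=z_*-z,\qquad X=(v,y,\xi),\\
\eta=1-R-x^2,\qquad N=Rx-R_*r,\qquad q(x)=x^3-r^3-3v=v^3+3rv^2-3R_*v .
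\end{gather*}
The closed-loop system becomes
\begin{equation}\label{err}
\dot v=-y-\tfrac12q-3N,\qquad \dot y=Lv-dy+c\xi-\al q,\qquad \dot\xi=v,\qquad \dot R=\si R\eta .
\end{equation}
With $p=\si R_*$, its characteristic polynomial at the equilibrium is
\begin{equation}\label{Pi}
\Pi(s)=(s+p)\left[\chi_0(s)+R_*s\left(\tfrac32(s+d)+3\al\right)\right]-6(1-R_*)\,p\,s(s+d).
\end{equation}
The integrator and the stall variable are tied by the identity
\begin{equation}\label{ell}
\dot\ell=\si\left(R_*-R-v^2\right),\qquad \ell\triangleq\ln(R/R_*)+2\si r\xi .
\end{equation}
This is the counterpart, away from the peak, of the logarithmic relation in \cite[Statement~5]{S26}.

All constants $C$, $C_i$, $c_i$, $\ep_i$, $\ga$ below are positive and \emph{depend only on the gains}. The value of $C$ may change from line to line.

\subsection{Preliminaries: on estimates that are uniform in the stall rate}
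\begin{statement}\label{st1}
Let $a>0$ and $c>0$. There is $C_0$ such that every solution of (\ref{err}) exists for all $t\ge0$ and satisfies $|X(t)|\le C_0$, $R(t)\le2$ for all large $t$.\hfill\QED
\end{statement}
\emph{Proof:} Since $\dot R\le\si R(1-R)$, we have $R\le\bar R$ with $\bar R=\max\{1,R(0)\}$. For $\hat y=y-2\al v-\frac ca\xi$, Eqs.~(\ref{err}) give
\[
\dot v=-\tfrac12v^3-\hat y-\tfrac ca\xi+O(1+v^2),\qquad
\dot{\hat y}=-a\hat y+\left(L-\tfrac ca-2\al a\right)v+6\al N,
\]
and $N=O(1+|v|)$. The implied constants depend only on the gains and $\bar R$. By Young's inequality and $\xi\tanh\xi\ge|\xi|-1$, the radially unbounded function
$E=\frac12\left(v^2+\hat y^2+\frac ca\xi^2\right)+v\tanh\xi$ satisfies
\[
\dot E\le-\tfrac14v^4-\tfrac a2\hat y^2-\tfrac ca|\xi|+O(1).
\]
So the solution exists for all $t\ge0$. Then $R\le2$ eventually, and from that time on the estimate holds with $\bar R=2$. It gives $\dot E\le-1$ outside a compact set that depends only on the gains. Hence $X$ enters a fixed sublevel set of $E$ and stays there.\hfill\QED

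\begin{statement}\label{st2}
For an admissible controller there are $C_1,\ga,\ep_0$ with the following property. Let $r>0$, $R_*\le\ep_0$ and $\si>0$. For each solution there are a time $t_0$ and a continuously differentiable function $W$ such that
\begin{equation}\label{W}
R\le2,\qquad |X|\le W\le C_1,\qquad \dot W\le-\ga W+C_1|R-R_*|\qquad\text{for }t\ge t_0 .
\end{equation}
Moreover, $R(t)\ge R_*/2$ at arbitrarily large times $t$.\hfill\QED
\end{statement}
\emph{Proof:} Let $f$ be the vector field of the surge subsystem at the peak, that is, of the first three equations (\ref{err}) with $N=0$ and $q=v^3+3v^2$. Let $\Phi_t$ be its flow. Global asymptotic stability implies that trajectories starting in the ball $|X|\le C_0$ stay in a compact set and tend to zero uniformly. Near zero, the matrices $Df(X)$ have a common strict quadratic Lyapunov function, because $Df(0)$ is Hurwitz. The variational equation therefore gives, for some $C_2,\ga$,
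\[
\|D\Phi_t(X)\|\le C_2e^{-2\ga t},\qquad |\Phi_t(X)|\le C_0C_2e^{-2\ga t}\qquad(|X|\le C_0,\ t\ge0).
\]
Choose $t_0$ after which the bounds of Statement~\ref{st1} hold. Since $1-r\le R_*$ and $N=(R-R_*)x+R_*v$, we have $\dot X=f(X)+b(t)$ with
\[
|b|\le \bar b\triangleq C_3\left(R_*|X|+|R-R_*|\right),\qquad t\ge t_0 .
\]
Integrating $\frac{d}{ds}\Phi_{t-s}(X(s))=D\Phi_{t-s}(X(s))\,b(s)$ (Alekseev's formula), we get
\[
|X(t)|\le W(t)\triangleq C_0C_2e^{-2\ga(t-t_0)}+C_2\int_{t_0}^te^{-2\ga(t-s)}\,\bar b(s)\,ds .
\]
If $C_2C_3\ep_0\le\ga$, then $\dot W=-2\ga W+C_2\bar b\le-\ga W+C_2C_3|R-R_*|$. In particular $W\le\max\{C_0C_2,2C_2C_3/\ga\}$, which proves (\ref{W}).

Suppose that $R<R_*/2$ for all large $t$. Then $\limsup v^2\le(C_1R_*/\ga)^2$, which is at most $R_*/4$ if $\ep_0$ is small. By (\ref{ell}), $\ell\to+\infty$. This is impossible, since $R$ and $\xi$ are bounded.\hfill\QED

\subsection{Preliminaries: on dissipation properties of the stall dynamics}
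As noted in \cite{S26}, the coupling term $3R(1+\phi)$ is not readily described by an integral quadratic constraint. The logarithmic function of Volterra, familiar from population dynamics, provides such a constraint.

\begin{statement}\label{st3}
Let $S(R)=\frac{3}{2\si}\left(R-R_*-R_*\ln\frac R{R_*}\right)\ge0$. For any continuous $\phi(t)$, positive solutions of (\ref{m3}) satisfy
\begin{equation}\label{Q1}
3vN+6v^2-\dot S=Q_1\triangleq\tfrac92(R+R_*)v^2+\tfrac32(\eta+v^2)^2\ \ge0 .
\end{equation}
The function $Q\triangleq Q_1+\frac12vq$ satisfies, with an absolute constant $C$,
\begin{equation}\label{Q}
Q\ge\tfrac{15}4(R+R_*)v^2+\tfrac18(\eta^2+v^4),\qquad q^2\le C\,(R+R_*+v^2)\,Q .
\end{equation}
\hfill\QED
\end{statement}
\emph{Proof:} Put $\tilde R=R-R_*$. Then $\dot S=\frac32\tilde R\eta$, $\eta=-\tilde R-2rv-v^2$ and $N=Rv+r\tilde R$. The left-hand side of (\ref{Q1}) equals
\[
\tfrac32(\tilde R+2rv)^2+\left[6(1-r^2)+3R+\tfrac32\tilde R\right]v^2=Q_1 .
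\]
Next,
\begin{equation}\label{J}
q=-vJ,\qquad J=3-x^2-xr-r^2=\tfrac32(R+R_*+\eta)+\tfrac12v^2 .
\end{equation}
Hence $Q=\frac{15}4(R+R_*)v^2+\frac32\eta^2+\frac94\eta v^2+\frac54v^4$. The first bound in (\ref{Q}) follows from $2|\eta|v^2\le\eta^2+v^4$. The second follows from the first and $q^2\le Cv^2[(R+R_*)^2+\eta^2+v^4]$.\hfill\QED

Now assume (\ref{RH}). By continuity there is $k\in[6,d)$ with
\begin{equation}\label{k}
(d-k)(L-kd)=c .
\end{equation}
It is unique, because both factors must be positive and both decrease in $k$. Put
\begin{equation}\label{AB}
A=d-k>0,\qquad B=L-kd>0,\qquad \Delta=B+Ad=\sqrt{(L-d^2)^2+4cd},
\end{equation}
and
\[
M(x,R)=kv+\tfrac12q+3N,\quad D=kM-\al q,\quad w=kv-y+B\xi,\quad P=w+Av-B\xi .
\]
We combine $S$ with a quadratic form and a potential, in the manner of Lur'e and Popov:
\begin{align*}
H&=\tfrac12B(v+A\xi)^2+\tfrac12P^2+\tfrac{A}{2k}w^2,\\
U&=\tfrac{3k}4\eta^2+\int_r^x\left[k(k-6)(s-r)-\left(\tfrac52k+\al\right)q(s)\right]ds .
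\end{align*}
The form $H$ is positive definite in $X$, since $v+A\xi$, $Av-B\xi$ and $w$ are linearly independent.

\begin{statement}\label{st4}
Under (\ref{RH}), the function $V_0\triangleq H+U+\Delta S$ satisfies, along solutions of (\ref{err}),
\begin{equation}\label{dV0}
\dot V_0=-\Delta\left[Q+(k-6)v^2\right]+A\al\,vq-\tfrac1k\dot w^2+\tfrac\al k\,q\dot w-\tfrac{3k}2\si R\eta^2 .
\end{equation}
\hfill\QED
\end{statement}
\emph{Proof:} Using $AB=c$, we obtain from (\ref{err})
\begin{equation}\label{vw}
\dot v=w-B\xi-M,\qquad \dot w=-Aw-D .
\end{equation}
Consequently $P=\dot v+Av+M$ and $\dot P=-B(v+A\xi)-AM-D$. The derivative of the first two terms of $H$ is therefore
\begin{align*}
-B(v+A\xi)M-P(AM+D)&=-(B+A^2)vM-AvD-D\dot v+M\dot w\\
&=-\Delta\,vM+A\al\,vq-D\dot v+M\dot w .
\end{align*}
Since $kM=-\dot w-Aw+\al q$, it follows that
\[
\dot H=-\Delta\,vM+A\al\,vq-D\dot v-\tfrac1k\dot w^2+\tfrac\al kq\dot w .
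\]
The identity $N=-2v-q-x\eta$ gives $M=(k-6)v-\frac52q-3x\eta$. Hence $\partial_xU=D$ and $\partial_RU=-\frac{3k}2\eta$, so that $\dot U=D\dot v-\frac{3k}2\si R\eta^2$. Finally, $vM-\dot S=Q+(k-6)v^2$ by (\ref{Q1}). Adding the three derivatives proves (\ref{dV0}).\hfill\QED

\section{Main results: on the set-point margin of the closed-loop system (\ref{m1})--(\ref{ctrl})}\label{main}

\begin{theorem}\label{T1}
Let the controller (\ref{ctrl}) be admissible. There are constants $\kappa,K>0$, depending only on its gains, such that for all $\si>0$
\[
\begin{array}{cl}
\de(\si)\ge\kappa&\quad\text{if (\ref{RH}) holds},\\[2mm]
\dfrac{\kappa}{1+\si}\le\de(\si)\le\dfrac{K}{1+\si}&\quad\text{if (\ref{RH}) fails.}
\end{array}
\]
\hfill\QED
\end{theorem}
\emph{Proof:} We begin by showing, without using (\ref{RH}), that $\phi_*$ is regulated whenever $r>0$ and $p+R_*=(1+\si)R_*$ is below a threshold depending only on the gains. Since $R_*\le2|\phi_*|$, this gives $\de(\si)\ge\kappa/(1+\si)$.

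Fix a solution, take $W$ from Statement~\ref{st2}, and put $\rho=R/R_*$, $m=2\si W$ and $Z=\ell+m$. For $t\ge t_0$,
\begin{equation}\label{scaled}
|\ell-\ln\rho|\le m,\qquad \dot\ell=p\left(1-\rho-v^2/R_*\right),\qquad \dot m\le-\ga m+2C_1p\,|\rho-1| .
\end{equation}
\begin{enumerate}
\item \emph{At some time $Z<1$.} Otherwise $\ell$ is bounded below, because $m$ is bounded. Integrating the second relation in (\ref{scaled}) shows that the upper time average of $\rho$ is at most $1$. By the third, the upper time average of $m$ is at most $4C_1p/\ga$. But $1\le Z\le\ln\rho+2m\le\rho-1+2m$. Averaging gives $1\le8C_1p/\ga$, which is false for small $p$.

\item \emph{From that time on, $\ell<2$ and $Z<3$.} Consider the first time at which one of these inequalities becomes an equality. If $\ell=2$ and $Z\le3$, then $m\le1$ and $\ln\rho\ge1$, so $\dot\ell<0$. If $Z=3$ and $\ell\le2$, then $m\ge1$ and $\rho\le e^3$, so $\dot Z\le p+2C_1e^3p-\ga<0$ for small $p$. Neither can happen at a first such time. In particular, $\rho\le e^Z\le e^3$ for all large $t$.

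\item \emph{The solution converges.} We compare upper and lower limits, as is done for the delayed logistic equation \cite{W55}. Let $\theta=\limsup|\rho-1|\le e^3$. By (\ref{W}),
\[
\limsup m\le\bar m\triangleq2C_1p\,\theta/\ga,\qquad \limsup v^2/R_*\le\nu\triangleq(C_1\theta/\ga)^2R_* ,
\]
and $\nu\le\frac12$ for small $R_*$. Substituting $e^{\ell-m}\le\rho\le e^{\ell+m}$ in the equation for $\ell$ gives
\[
\ln(1-\nu)-\bar m\le\liminf\ell\le\limsup\ell\le\bar m .
\]
Thus $\limsup|\ln\rho|\le2\bar m+2\nu$. Since $|\rho-1|\le e^3|\ln\rho|$ for $0<\rho\le e^3$, we obtain $\theta\le C(p+R_*)\theta$. For small $p+R_*$ this forces $\theta=0$. Then $W\to0$, and so $X\to0$.

\item \emph{The equilibrium is stable.} At $p=R_*=0$, the polynomial (\ref{Pi}) is $s\chi_0(s)$. For small $p+R_*$, three of its roots are close to those of $\chi_0$, and their product is negative. The fourth root is real. It is negative because $\Pi(0)=pc>0$.
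\end{enumerate}
Next comes the upper bound.
\begin{enumerate}[resume]
\item\label{unst} \emph{If $c>0$ and (\ref{RH}) fails, then $\de(\si)\le K/(1+\si)$.} In this case $\chi_6$ has a root with positive real part. By Rouch\'e's theorem, so does $\chi_6+s\chi_0/p$ for some large $p$, which we fix. For $\si>p$ choose $r>0$ with $R_*=p/\si$. As $\si\to\infty$, the polynomial (\ref{Pi}) tends to $s\chi_0+p\chi_6$. So for large $\si$ the equilibrium is linearly unstable, and $\de(\si)\le1-r\le p/\si$. For the remaining $\si$ use $\de(\si)\le2$.
\end{enumerate}
Finally, assume (\ref{RH}). Steps 1--4 cover $\si\le1$. It remains to show that for $\si\ge1$ every set point with $r>0$ and small $R_*$ is regulated, with a threshold independent of $\si$. Put $Y=(X,R-R_*)$.
\begin{enumerate}[resume]
\item\label{trap} \emph{There is a trapping region.} We have $vq=2(Q-Q_1)\le2Q$ and $\Delta-2A\al=B+Aa>0$. Completing the square in $\dot w$ in (\ref{dV0}) gives
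\[
\dot V_0\le-(B+Aa)Q+\tfrac{\al^2}{4k}q^2 .
\]
Also, $U\ge\frac{3k}4\eta^2-C|v|^3$ for $|v|\le1$, and $R-R_*=-\eta-2rv-v^2$. In view of (\ref{Q}), there are $\ep_1,c_1,c_2$ such that, whenever $|Y|\le\ep_1$ and $R_*\le\ep_1$,
\[
c_1|Y|^2\le H+U\le c_2|Y|^2,\qquad \dot V_0\le-\tfrac12(B+Aa)Q .
\]
Hence the equilibrium is stable. Suppose that at some time
\begin{equation}\label{entry}
|Y|<\ep_1,\qquad V_0<c_1\ep_1^2 .
\end{equation}
Then these inequalities persist, and the bound on $S$ keeps $R$ away from zero. By LaSalle's principle, the solution approaches an invariant set on which $Q=0$, that is, $v=\eta=0$. There $R=R_*$, and (\ref{err}) gives $y=0$ and then $\xi=0$. So $Y\to0$.

\item \emph{Every solution reaches the region (\ref{entry}).} Let $T=R_*^{-1/2}$. By Statement~\ref{st2} there is $t_1\ge t_0+T$ with $R(t_1)\ge R_*/2$. Let $I=[t_1-T,t_1]$. Integrating (\ref{ell}) and (\ref{W}), and using $\si\ge1$, we get
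\[
\int_IR\,dt\le R_*T+\ln\frac4{R_*}+4C_1,\qquad \ga\int_IW\,dt\le C_1+C_1\int_I(R+R_*)\,dt .
\]
Dividing by $T$ shows that at some $t_2\in I$
\[
|Y(t_2)|\le C\sqrt{R_*}\,\ln(4/R_*).
\]
Since $\dot R\le\si R$, we also have $R(t_2)\ge\frac12R_*e^{-\si T}$. Therefore
\[
S(R(t_2))\le\tfrac32\left[R(t_2)+R_*(\ln2+T)\right]\le\tfrac32\left[|Y(t_2)|+2R_*+\sqrt{R_*}\right].
\]
Both bounds tend to zero with $R_*$, uniformly in $\si\ge1$ and in the solution. So (\ref{entry}) holds at $t_2$ when $R_*$ is small, and Step~\ref{trap} completes the proof.\hfill\QED
\end{enumerate}

If the gain $\al$ is not too large, $V_0$ can be corrected to a global Lyapunov function for every point of the stalled characteristic.

\begin{theorem}\label{T2}
Assume (\ref{RH}), define $k$ and $\Delta$ by (\ref{k})--(\ref{AB}), and suppose that
\begin{equation}\label{alpha}
0\le\al\le k/2,\qquad \al^2<2k\Delta .
\end{equation}
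Then every $\phi_*\in(-2,0)$ is regulated for every $\si>0$.\hfill\QED
\end{theorem}
\emph{Proof:} Write $(\cdot)_+=\max\{\cdot,0\}$ and split the cubic into two monotone parts:
\[
q=h-g,\qquad h(x)=\int_r^x3(s^2-1)_+\,ds,\qquad g(x)=\int_r^x3(1-s^2)_+\,ds .
\]
Then $vh\ge0$, $g^2\le3vg$, and $vg>0$ for $v\ne0$. We will show that the continuously differentiable function
\begin{equation}\label{V}
V\triangleq V_0-\tfrac\al k\Theta,\qquad \Theta=h(x)(w-B\xi)-\int_r^xh'(s)M(s,R)\,ds ,
\end{equation}
is a Lyapunov function on $\{R>0\}$. The inequalities needed for this are proved in the Appendix.

\begin{statement}\label{st5}
Let $|r|<1$, $k\ge6$ and $0\le\al\le k/2$. For all $x\in\mathbb R$ and $R\ge0$,
\begin{equation}\label{three}
Q_1\ge2vg,\qquad U\ge\tfrac52k\int_r^xg(s)\,ds,\qquad \int_r^xh'(s)M(s,R)\,ds\ge\tfrac14h(x)^2 .
\end{equation}
\hfill\QED
\end{statement}

\begin{enumerate}
\item \emph{$V$ is positive definite and proper.} Use $w-B\xi=P-Av$, the third inequality in (\ref{three}), and $\frac{\al}{4k}\ge\frac{\al^2}{2k^2}$. They give
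\[
V\ge\tfrac12B(v+A\xi)^2+\tfrac12\left(P-\tfrac\al kh\right)^2+\tfrac A{2k}w^2+\tfrac{\al A}k\,vh+U+\Delta S .
\]
All terms are non-negative and $U>0$ for $v\ne0$, so $V$ vanishes only at the equilibrium. A bound on $V$ confines $R$ to a compact subset of $(0,\infty)$. If $\al>0$, it bounds $vh$, hence $v$, and then $\xi$ and $w$. If $\al=0$, it bounds the positive definite form $H$. Thus the sublevel sets of $V$ are compact in $\{R>0\}$.

\item \emph{The correction removes the term $h\dot w$.} By (\ref{vw}) and $\partial_RM=3x$,
\[
\dot\Theta=h\dot w-Bvh+h'(x)\dot v^2-\tfrac94(x^2-1)_+^2\,\dot R\ \ge\ h\dot w-Bvh ,
\]
because $\dot R<0$ for $|x|>1$. Insert this in (\ref{dV0}), drop the non-positive terms $-A\al vg$ and $-\Delta(k-6)v^2$, and complete the square in $\dot w$:
\[
\dot V\le-\Delta Q+\al\left(A+\tfrac Bk\right)vh+\tfrac{\al^2}{4k}g^2-\tfrac{3k}2\si R\eta^2 .
\]

\item \emph{$V$ decreases.} We have $\al(A+B/k)\le\frac12(kA+B)\le\frac12\Delta$. By (\ref{three}), $Q-\frac12vh=Q_1-\frac12vg\ge\frac32vg$. Together with $g^2\le3vg$, this yields
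\[
\dot V\le-\tfrac{3}{4k}\left(2k\Delta-\al^2\right)vg-\tfrac{3k}2\si R\eta^2\le0 .
\]
So $\dot V=0$ requires $v=\eta=0$. As in Step~\ref{trap} of the previous proof, the equilibrium is the only invariant set with this property. LaSalle's principle finishes the argument.\hfill\QED
\end{enumerate}

\begin{corollary}\label{cor}
Let $c>0$ and $0\le\al\le\min\{3,100c\}$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every $\phi_*\in(-2,0)$ is regulated for every $\si>0$;
\item for every $\phi_*\in(-2,0)$ and every $\si>0$, the linearization at the stalled equilibrium has no eigenvalue with positive real part;
\item condition (\ref{RH}) holds.\hfill\QED
\end{enumerate}
\end{corollary}
\emph{Proof:} Clearly (i) implies (ii). Step~\ref{unst} in the proof of Theorem~\ref{T1}, which does not use admissibility, shows that (ii) implies (iii). Under (iii) we have $\al\le3\le k/2$ and
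\[
(2k\Delta)^2\ge576\,cd>3456\,c>27\al\ge\al^4 .
\]
Hence Theorem~\ref{T2} applies and gives (i).\hfill\QED

\section{Concluding remarks}\label{concl}
\begin{enumerate}
\item The two regimes of Theorem~\ref{T1} can be read off the relaxation rate $p=\si R_*$ of the stall mode. For small $p$, stall acts as a slow disturbance, which the integrator rejects. For large $p$, the variable $R$ follows $1-x^2$ and the controller faces the stalled characteristic, whose slope near the peak is $6$. At $\phi_*=0$ one has $p=0$ for every $\si$, so the linearization at the peak does not reveal condition (\ref{RH}).

\item Integration of (\ref{Q1}) gives the constraint $\int_0^T(3vN+6v^2)\,dt\ge-S(R(0))$, valid for all $|r|<1$, all $\si$ and any controller. No constant smaller than $6$ works for all $r$. Indeed, constant signals with $R=1-x^2$ give $3N/v\to-6$ as $x,r\to1$.

\item Both alternatives occur among the controllers of \cite{S26}, and the change between them is abrupt. The gains $(\la_\phi,\la_\psi,\la_z,\al)=(46,-7,-c,1)$ satisfy the hypotheses of \cite[Statement~1]{S26} for $0<c<165$. For $c\le1$, condition (\ref{RH}) holds and $\Delta\ge6$, so $\de(\si)\equiv2$ by Theorem~\ref{T2}. For each $c\in(1,165)$, the margin has the order $1/(1+\si)$.

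\item The margin can be small already at moderate stall rates. The gains $(7,-3,-1,1)$ satisfy the same hypotheses. For them the coefficient of $s$ in (\ref{Pi}) is $1-p\,(14-\frac{51}2R_*)$. It is negative for $\phi_*=-0.01$ and $\si\ge4$, so $\de(\si)\le0.01$ for all $\si\ge4$.

\item Corollary~\ref{cor} has the form of Kalman's conjecture: a linear test at all equilibria and all stall rates implies global stability. We have not proved this for every admissible controller. If an admissible controller satisfies (\ref{RH}) but violates (\ref{alpha}), Theorem~\ref{T1} gives a margin independent of $\si$, and it remains open whether that margin is always $2$. The optimal constants $\kappa$ and $K$ are not determined here either.
\end{enumerate}

\begin{thebibliography}{9}
\bibitem{BHM99} A.~Banaszuk, H.~A. Hauksson, and I.~Mezi\'c. A backstepping controller for a nonlinear partial differential equation model of compression system instabilities. \emph{SIAM J. Control Optim.}, 37(5):1503--1537, 1999.
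\bibitem{KFKP98} M.~Krsti\'c, D.~Fontaine, P.~V. Kokotovi\'c, and J.~D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. \emph{IEEE Trans. Automat. Control}, 43(12):1739--1745, 1998.
\bibitem{LA96} D.-C. Liaw and E.~H. Abed. Active control of compressor stall inception: a bifurcation-theoretic approach. \emph{Automatica}, 32(1):109--115, 1996.
\bibitem{MG86} F.~K. Moore and E.~M. Greitzer. A theory of post-stall transients in axial compression systems: Part~I. \emph{J. Eng. Gas Turbines Power}, 108:68--76, 1986.
\bibitem{S26} A.~Shiriaev, L.~Freidovich, A.~Shepeljavyi, A.~Robertsson, and R.~Johansson. On boundedness of solutions of three-state Moore--Greitzer compressor model with nonlinear proportional--integral controller for the surge subsystem. arXiv preprint, March 2026.
\bibitem{W55} E.~M. Wright. A non-linear difference-differential equation. \emph{J. Reine Angew. Math.}, 194:66--87, 1955.
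\bibitem{ZZG26} C.~Zhao, J.~Zhu, and L.~Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703, 2026.
\end{thebibliography}

\appendix
\section{Proof of Complementary Statement~\ref{st5}}
The substitution $(x,r)\mapsto(-x,-r)$ changes the signs of $v,q,g,h,N,M$ and preserves all three inequalities (\ref{three}). It is therefore enough to treat $|x|\le1$ and $x>1$.

\medskip\noindent
\emph{The case $|x|\le1$.} Here $h$ vanishes between $r$ and $x$, so the third inequality is trivial. The second follows from $q=-g$ and the definition of $U$. By (\ref{J}), $vg=v^2J$, and hence
\[
Q_1-2vg=\tfrac32(R+R_*)v^2+\tfrac32\eta^2+\tfrac12v^4\ge0 .
\]

\noindent
\emph{The case $x>1$.} Here
\[
g=2(1-r)-rR_*>0,\qquad h=x^3-3x+2,\qquad R_*\le2(1-r)\le2v .
\]
The algebraic identity behind (\ref{Q1}) is $Q_1=3vN+6v^2-\frac32(R-R_*)\eta$. It can be rearranged as
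\[
Q_1=3vg+(x-1)\left[6v-\tfrac32R_*(x+1)\right]+R\left[3vx-\tfrac32R_*+\tfrac32(R+x^2-1)\right].
\]
The first bracket is non-negative because $R_*(x+1)\le(x-1)+4(1-r)\le4v$. The second is non-negative because $R_*\le2v$. So $Q_1\ge3vg\ge2vg$.

Since $R\ge0$, we have $\frac34\eta^2\ge\frac34(x^2-1)^2=\int_1^x3s(s^2-1)\,ds$. Therefore
\[
U\ge\left(\tfrac52k+\al\right)\int_r^xg(s)\,ds+\int_1^x\left[3ks(s^2-1)-\left(\tfrac52k+\al\right)h(s)\right]ds .
\]
The last integrand is non-negative, as $0\le h(s)\le s(s^2-1)$ for $s\ge1$ and $\frac52k+\al\le3k$. This proves the second inequality.

Finally, for $s\ge1$,
\[
M(s,R)-\tfrac12h(s)=k(s-r)+3(Rs-R_*r)-\tfrac12g\ \ge\ 6(1-r)-3rR_*-\tfrac12g=\tfrac52g>0 .
\]
Multiplying by $h'(s)\ge0$ and integrating over $[1,x]$ proves the third inequality.\hfill\QED

\end{document}
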